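# Crowding of data at the optimal distance separating hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two datasets may be separated by the halfspace whose misclassified points have the smallest total euclidean distance to its boundary. Plastria and Carrizosa showed that in dimension $d$ this boundary can be taken through $d$ data points. Here we ask where the other points lie.

For two Gaussian samples of size proportional to $d$, too large to be separable, we prove that these points crowd against the hyperplane. For any small $r$, with probability tending to one as $d\to\infty$, every optimal or nearly optimal hyperplane has at least
$$d\,\Big(1+c\,r^{2/3}/\sqrt{\log(1/r)}\Big)$$
data points within distance $r$. A bounded density of distances would give an excess of order $dr$ only.

Such a power singularity has been predicted in statistical physics, by nonrigorous methods, as a mark of jamming criticality. The predicted excess is $d\,r^{0.587\ldots}$. We establish the singularity and the bound $2/3$ on its exponent, but not the exact exponent.

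The proof turns the optimality and balancing conditions into an identity for a one-dimensional diffusion. It also shows that replica symmetry breaking has an unbounded number of levels as optimality is approached.

**Keywords.** separating halfspace, discriminant analysis, linear perceptron, jamming.

## 1 Distances from Gaussian data to a hyperplane

Fix $\alpha>0$, $\theta\ge0$ and $0<p<1$, and let $n=n(d)$ satisfy $n/d\to\alpha$. Let $e\in\mathbb R^d$ be a unit vector. Take independent standard Gaussian vectors $g_1,\dots,g_n$ and, independently, random signs $\lambda_1,\dots,\lambda_n$, each equal to $1$ with probability $p$.

The point $x_i=\lambda_i(g_i-\theta e)$ belongs to the dataset $A$ if $\lambda_i=1$, and to $B$ otherwise. Thus $A$ and $B$ come from normal populations with unit covariance and means at distance $2\theta$. Any common covariance reduces to this case under the Mahalanobis distance.

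A halfspace $\sigma=(u,\beta)$, with $\|u\|=1$, assigns to $A$ the points with $\langle u;x\rangle<\beta$. The signed distance of $x_i$ to its boundary, positive when $x_i$ is misclassified, is
$$h_i(\sigma)\stackrel{\rm def}{=}\lambda_i(\langle u;x_i\rangle-\beta)=\langle u;g_i\rangle-\theta\langle u;e\rangle-\lambda_i\beta .$$
Our subject is the count
$$N_r(\sigma)\stackrel{\rm def}{=}\#\{\,i\mid |h_i(\sigma)|\le r\,\}.$$

The letters $c,C$ denote positive constants depending only on $\alpha,\theta,p$, and "w.h.p." means with probability tending to one as $d\to\infty$. W.h.p. both datasets have at least $cn$ points and, by the usual bound on the norm of a Gaussian matrix,
$$\sum_i\langle u;x_i\rangle^2\le Cn,\qquad \sum_i\big(h_i(\sigma)-h_i(\sigma')\big)^2\le Cn\|\sigma-\sigma'\|^2\qquad\forall\sigma,\sigma'.\tag{1}$$

No hyperplane comes very close to many more than $d$ points. Bounds of this type appear in [8], and we include the short argument.

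**Theorem 1** *For each $0<r<1/2$, w.h.p. all halfspaces satisfy $N_r(\sigma)\le d\,(1+C/\log(1/r))$.*

**Proof.** Let $k=\lceil d(1+C_1/\log(1/r))\rceil$, which we may assume to be at most $n$. If $N_r(\sigma)\ge k$, then $|\beta|\le C$ by (1). So $\sigma$ is within $r$ of a member $\sigma'$ of a fixed net of size $(C/r)^{d+1}$. By (1) again, some $k$ of the $h_i(\sigma')$ have sum of squares at most $Ckr^2$.

For fixed $\sigma'$ these variables are independent with densities at most $1$. For fixed indices the probability is therefore at most the volume of a ball, which is at most $(Cr)^k$. The total $2^n(C/r)^{d+1}(Cr)^k$ tends to zero when $C_1$ is large. $\square$

## 2 Nearly optimal separating halfspaces

Mangasarian's criterion [7] is to minimise
$$f(\sigma)\stackrel{\rm def}{=}\sum_i h_i(\sigma)_+ ,$$
where $h_+=\max(h,0)$. We write $f^*$ for the minimum.

By (1), w.h.p. $f(u,0)\le Cn$ and $f(u,\beta)\ge cn|\beta|-Cn$. We may thus fix a constant $L$ such that w.h.p.
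$$f(\sigma)\ge f^*+2n\quad\text{whenever }|\beta|\ge L-1 .\tag{2}$$
From now on all minima, including $f^*$, are taken over $\Omega=S_{d-1}\times[-L,L]$, where $S_{d-1}$ is the unit sphere.

The problem is of interest only for data which cannot be separated. With $Z$ standard normal and $\lambda$ an independent sign as above, we assume throughout that
$$\alpha\,E(Z-\theta m-\lambda\beta)_+^2>1-m^2\qquad\forall\, m\in[-1,1],\ \beta\in\mathbb R.\tag{3}$$
For $\theta=0$ and $p=1/2$ this says that $\alpha>2$, which is Cover's threshold [3].

**Lemma 2** *There is a constant $\mu_0>0$ such that w.h.p. $f^*\ge2\mu_0d$.*

**Proof.** Fix $m$ and $\beta$, and write $u=me+au'$ with $a=\sqrt{1-m^2}$ and $u'$ a unit vector orthogonal to $e$. Then $f=\max_{t\in[0,1]^n}\langle t;aGu'+b\rangle$, where $G$ is a standard Gaussian matrix independent of the vector $b$.

We use Gordon's min-max inequality in the form of [12]. The probability that $\min_{u'}f$ falls below a given value is at most twice the same probability for
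$$\min_{u'}\max_t\big(a\|t\|\langle z';u'\rangle+\langle t;az+b\rangle\big)\ \ge\ \max_t\big(\langle t;az+b\rangle-a\|t\|\,\|z'\|\big),$$
where $z,z'$ are independent standard Gaussian vectors. The entries $K_i$ of $az+b$ are independent copies of $K=Z-\theta m-\lambda\beta$.

Take $t_i=\min(\delta (K_i)_+,1)$ and divide by $\delta d$. Letting $d\to\infty$ and then $\delta\to0$ gives $\alpha EK_+^2-a(\alpha EK_+^2)^{1/2}$, which is positive by (3). By compactness one $\delta$ gives a uniform positive bound for all $m$ and $|\beta|\le L$. By (1) it suffices to consider a finite grid of these values. $\square$

Plastria and Carrizosa [11, Theorems 4 and 10] proved two properties for arbitrary inseparable data. Some optimal hyperplane contains $d$ data points, and every optimal halfspace balances the misclassified points of $A$ against those of $B$.

Without the offset $\beta$, and with $\theta=0$, the problem is known in physics as the linear perceptron. Franz, Sclocchi and Urbani [5] found the first property there under the name of isostaticity. From replica calculations and simulations they predicted that the remaining distances have a density diverging like $|h|^{-\gamma}$, where $\gamma\approx0.41269$ is the jamming exponent of hard spheres [2, 4]. The free energy of the spherical perceptron has since been determined at positive temperature for bounded losses [9]. We do not use that formula, and know of no earlier proof of the divergence. Theorem 12 below implies $\gamma\ge1/3$.

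## 3 Random balancing halfspaces

We will study the optimum through halfspaces drawn at random among the nearly optimal ones. Let $\varepsilon>0$ be small. A smooth convex function $\ell$ is called *admissible* if $\ell(h)-h/2$ is even and
$$h_+\le\ell(h)\le h_++2\varepsilon,\qquad \ell(-1)=0,\qquad \ell'(-\varepsilon)\le\varepsilon .$$
Then $0\le\ell'\le1$, and $\ell''$ has compact support. In this section $\varepsilon$ and $\ell$ are fixed while $d\to\infty$.

Put $H(\sigma)=\sum_i\ell(h_i(\sigma))$ and $T=\varepsilon^3$. The *Gibbs measure* on $\Omega$ has density proportional to $\exp(-H/T+\Pi)$, where
$$\Pi(\sigma)=d^{3/8}\sum_{k\ge1}2^{-k}\xi_k\Pi_k(u)+d^{3/4}\big(\xi'\langle u;e\rangle+\xi''\beta\big).$$
The $\Pi_k$ are independent centred Gaussian polynomials with covariances $\langle u;u'\rangle^k$, independent of the data. The coefficients $\xi_k,\xi',\xi''\in[1,2]$ will be chosen below. The suprema of $|\Pi|$ and $\|\nabla\Pi\|$ have expectation $O(d^{7/8})$.

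Let $\sigma=(u,\beta)$ and $\sigma'=(u',\beta')$ be independent samples from this measure, and call $Q=\langle u;u'\rangle$ their *overlap*. Expectations include the data, the perturbation $\Pi$ and the samples.

The Lipschitz constant of $H$ is at most $Cn$, both w.h.p. and in expectation. A ball of radius $T$ fills a fraction at least $(cT)^d$ of $\Omega$. Comparison with such a ball around a minimiser of $H$ gives, for large $d$,
$$EH(\sigma)\le E\min H+\varepsilon^2n .\tag{4}$$
With (2), the same comparison gives $P(|\beta|\ge L-1)\to0$.

The distance of a single data point to these random hyperplanes is described by a diffusion. Given a probability measure $\zeta$ on $[0,1]$, put $y(q)=\zeta([0,q])/T$, and let $\Phi$ solve the Parisi equation
$$\partial_q\Phi+\tfrac12\Phi''-\tfrac12y\,\Phi'^2=0,\qquad\Phi(1,x)=\ell(x).\tag{5}$$
Primes on functions denote derivatives in $x$. Given also numbers $m_*$ and $\beta_*$, define
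$$dX_q=-y(q)\Phi'(q,X_q)\,dq+dZ_q,\qquad X_0=-\theta m_*-\lambda\beta_*,\tag{6}$$
where $(Z_q)$ is a Brownian motion independent of $\lambda$. We write $E_q$ for expectation given $\lambda$ and the path up to time $q$.

The $x$-derivatives of $\Phi$ are bounded and depend continuously on $\zeta$, and Itô's formula applies to them, see [6]. The arguments there use only that the terminal condition has bounded derivatives.

The next lemma is the standard cavity computation, compare [1].

**Lemma 3** *The coefficients of $\Pi$ can be chosen so that every sequence of dimensions has a subsequence with the following property, for some $\zeta$, $|m_*|\le1$ and $|\beta_*|\le L$. We have $\beta\to\beta_*$ in probability, and*
$$E\big[F(Q)\,F_1(\lambda_n,h_n(\sigma))\,F_2(\lambda_n,h_n(\sigma'))\big]\to\int F(q)\,E\big[E_qF_1(\lambda,X_1)\;E_qF_2(\lambda,X_1)\big]\,d\zeta(q)$$
*for all continuous $F,F_1,F_2$ of at most linear growth.*

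**Proof.** Consider first the Gibbs measure of the first $n-1$ points. The logarithm of its normalising constant is $O(\sqrt d)$-Lipschitz in the Gaussian variables, and changes by at most $2L/T$ with each sign. So its standard deviation is $O(\sqrt d)$.

This logarithm is convex in $\xi'$. Its first two derivatives are $d^{3/4}$ times the Gibbs mean and $d^{3/2}$ times the Gibbs variance of $\langle u;e\rangle$. On average over $\xi'$ the variance is therefore $O(d^{-3/4})$. Comparison with difference quotients of step $d^{-1/8}$ shows that the mean is on average within $O(d^{-1/8})$ of its expectation. The same holds for $\beta$.

We now use three results from [10].

(a) *Theorem 3.2.* Under the above concentration, and on average over the $\xi_k$, the overlaps $Q_{jl}$ of independent samples asymptotically satisfy the Ghirlanda-Guerra identities. These say that, given the overlaps of the first $k$ samples, $Q_{1,k+1}$ has law $\frac1k(\zeta+\sum_{l=2}^k\delta_{Q_{1l}})$, where $\zeta$ is the law of $Q_{12}$. The proof, written for the cube, needs only $\|u\|=1$.

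(b) *Chapter 2.* A limiting overlap array satisfying these identities is nonnegative. Its law is determined by $\zeta$ and continuous in $\zeta$. For finitely supported $\zeta$ it is generated by a Ruelle cascade.

(c) *Theorem 4.4.* Reweight such a cascade by $\exp(-\ell(h)/T)$, where $h$ is a Gaussian field with mean $X_0$, variance $1$ and the overlaps as covariances. The law of the overlaps is unchanged. Given $Q=q$, the values of $h$ at two samples are endpoints of Markov chains which agree up to time $q$ and continue independently. Between times $q_1<q_2$ where $y$ is constant, a step is Gaussian of variance $q_2-q_1$, reweighted by $\exp(-y[\Phi(q_2,x_2)-\Phi(q_1,x_1)])$.

Choose the coefficients so that all these errors tend to zero. Pass to a subsequence along which the overlap array converges in law, $\langle u;e\rangle\to m_*$ and $\beta\to\beta_*$.

Adding the last point reweights the measure by $\exp(-\ell(h_n)/T)$, and $\langle u;g_n\rangle$ is an independent Gaussian field whose covariance is the overlap. The new normalising factor is at most $1$, and has bounded negative moments by Jensen's inequality. Its inverse may thus be approximated by polynomials. The expectation in the statement is thereby approximated uniformly by expectations of continuous functions of finitely many overlaps.

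By (b) and continuity in $\zeta$ it now suffices to evaluate the limit on cascades, which is done by (c). The steps in (c) are those of (6), because $\exp(-y\Phi)$ solves the backward heat equation where $y$ is constant. $\square$

For any limit obtained in this way, define
$$\chi(q)=\int_q^1y,\qquad t=\Phi',\qquad \bar h=x-\chi t,\qquad w=\chi\Phi'' .$$
A subscript $q$ on $t$, $\bar h$ or $w$ means evaluation at $(q,X_q)$. One may think of $t$ as the weight of a point in the balancing condition, of $\bar h$ as its expected distance, and of $w$ as the degree to which it sticks to the hyperplane.

**Lemma 4** *We have $0\le t\le1$ and $0\le w\le1$. The processes $t_q$ and $\bar h_q$ are martingales, with*
$$dt_q=\Phi''\,dZ_q,\qquad d\bar h_q=(1-w_q)\,dZ_q ,$$
*and $w_q$ has drift $-y\,\Phi''(1-w)$. Moreover*
$$t(q,\chi-x)=1-t(q,x),\qquad \bar h(q,\chi-x)=-\bar h(q,x),\tag{7}$$
*so that $\chi(q)-X_q$ also solves the differential equation in (6), driven by $-Z_q$.*

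**Proof.** The differentials follow from (5) and Itô's formula. Hence $t(q,x)$ and $\bar h(q,x)$ are the expectations of $\ell'(X_1)$ and of $X_1$ given $X_q=x$. Solutions of (6) with the same noise remain ordered, so both are nondecreasing in $x$. Since $\bar h'=1-w$, the bounds follow.

Finally, $\Phi(q,\chi-x)+x-\chi/2$ solves (5) with terminal value $\ell(-x)+x=\ell(x)$. It therefore equals $\Phi$, which gives (7). $\square$

The optimality conditions now yield an exact identity for the nonincreasing function $W(q)\stackrel{\rm def}{=}\alpha Ew_q$. Its first term corresponds to the $d$ points of [11], and the second term will produce the crowding. Relations of this kind appear in the replica treatment [4].

**Theorem 5** *There is $\mu\ge\mu_0$ such that $W(q)=1+\mu\chi(q)$ for all $q$ in the support of $\zeta$. This support does not contain $1$.*

**Proof.** Integrate by parts in $\beta$, using a smooth cutoff which equals $1$ on $[-L+1,L-1]$ and vanishes at $\pm L$. This gives $E\sum_i\lambda_i\ell'(h_i(\sigma))=o(d)$. The data points are exchangeable, so Lemma 3 yields the balancing condition
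$$E[\lambda t_q]=E[\lambda t_1]=0 .\tag{8}$$

Next integrate by parts in $u$ along the vector field $F(Q)(u'-Qu)$, with $F$ smooth. Its divergence on the sphere is $F'(Q)(1-Q^2)-(d-1)QF(Q)$. Hence
$$E\,F(Q)\Big[\frac1d\sum_i\ell'(h_i(\sigma))\Big(h_i(\sigma')+\lambda_i\beta'-Q\,\big(h_i(\sigma)+\lambda_i\beta\big)\Big)+TQ\Big]\to0 .$$
By Lemma 3 and (8) the terms with offsets vanish in the limit. We obtain $\int FD\,d\zeta=0$, where
$$D(q)=\alpha E[t_q\bar h_q]-\mu q,\qquad\mu=\alpha E[X_1\ell'(X_1)]-T .$$
Thus the continuous function $D$ vanishes on the support of $\zeta$, whereas $D(1)=T$.

Convexity gives $h\ell'(h)\ge\ell(h)-\ell(0)\ge h_+-2\varepsilon$. By Lemma 2, $\mu\ge2\mu_0-2\alpha\varepsilon-T\ge\mu_0$.

By Lemma 4 we have $dD/dq=\alpha E[\Phi''(1-w)]-\mu$, and therefore $dW/dq=-y\,(dD/dq+\mu)$. Since $W(1)=0$,
$$W(q)=\mu\chi(q)+y(1)D(1)-y(q)D(q)-\int_{(q,1]}D\,dy .$$
Here $y(1)D(1)=1$, and the integral is zero because $dy=d\zeta/T$. On the support the third term is zero as well. $\square$

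## 4 The one-dimensional process

We now draw consequences for the law of $X_1$. All constants are independent of $\varepsilon$, of $\ell$ and of the subsequence. Let $\bar q$ be the largest point in the support of $\zeta$.

**Lemma 6** *We have $\chi\le C$, $\;y(q)\le\chi(q)/(1-q)$, $\;1-\bar q\le CT$, and $W\ge1$ on $[0,\bar q]$. For $q_0\le q\le\bar q$,*
$$E[t_{q_0}(1-t_{q_0})]\ge\alpha^{-2}\int_{q_0}^q\chi^{-2}.\tag{9}$$
*In particular $\chi(1-s)\ge c\sqrt s$ when $2(1-\bar q)\le s\le1$.*

**Proof.** Since $W\le\alpha$, Theorem 5 gives $\chi\le\alpha/\mu_0$ on the support, and $\chi$ is constant to the left of the support. The bound on $y$ holds because $y$ is nondecreasing. The next two claims follow from $\chi(\bar q)=(1-\bar q)/T$ and $W(\bar q)\ge1$.

The drift of $t(1-t)$ is $-w^2/\chi^2$, and $Ew^2\ge(W/\alpha)^2$. This proves (9). For the last claim take $q_0=1-s$ and $q=1-s/2$. $\square$

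In what follows $s$ is smaller than a suitable constant, and $\varepsilon\le s^{10}/2$. Put
$$R=R(s)\stackrel{\rm def}{=}10\sqrt{s\log(1/s)},\qquad\delta\stackrel{\rm def}{=}s^{10}.$$
For every $q\ge1-s$ we then have
$$t(q,x)\le\delta\ \text{ if }x\le-R,\qquad 1-t(q,x)\le\delta\ \text{ if }x\ge\chi+R,\tag{10}$$
$$|\bar h(q,x)|\le2R\ \text{ if }-R\le x\le\chi+R,\tag{11}$$
$$P(|X_1-\bar h_q|>R)\le\delta .\tag{12}$$
Indeed, the drift in (6) is nonpositive, so $t(q,x)\le\varepsilon+P(x+Z_1-Z_q>-\varepsilon)$. Together with (7) this gives (10). Then $\bar h(q,-R)\ge-R-C\delta$, and (11) follows by monotonicity and (7). Finally $X_1-\bar h_q$ is a martingale increment with quadratic variation at most $s$, which gives (12).

**Lemma 7** *We have $\alpha P\big(|X_1|\le3R(2s)\big)\ge W(1-s)-s$.*

**Proof.** We use (10)–(12) with $2s$ in place of $s$. Let $J_q$ be the event that $\min(t_q,1-t_q)\le\delta$. Itô's formula for the bounded concave function $\sqrt{t+\delta}+\sqrt{1-t+\delta}$ gives
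$$\int_0^1E[\Phi''^2;J_q]\,dq\le C\delta^{3/2}.$$
Hence $E[w_q;J_q]\le Cs^7$ for some $q\in[1-2s,1-s]$.

As $w\le1$, the complement of $J_q$ has probability at least $W(1-s)/\alpha-Cs^7$. On it $|\bar h_q|\le2R(2s)$ by (10) and (11), and we conclude by (12). $\square$

Consider any sequence of these processes with $\varepsilon\to0$. The laws of $X_1$ are tight, since $\chi\le C$. Pass to a subsequence along which they converge to a law $\nu$, and define the *excess*
$$\Delta(r)\stackrel{\rm def}{=}\alpha\,\nu([-r,r])-1 .$$
By Lemmas 6 and 7,
$$\alpha\,\nu(\{0\})\ge1.\tag{13}$$

**Lemma 8** *For $0<r\le r'\le1$ we have $\Delta(r)\ge c\,(r/r')\,\Delta(r')$.*

**Proof.** Let $q=1-s$ and condition on $\lambda$. By Girsanov's theorem and (5), the law of the path up to time $q$ has, with respect to Brownian motion, the density
$$\exp\Big(-y(q)\Phi(q,X_q)+y(0)\Phi(0,X_0)+\int_{(0,q]}\Phi(q',X_{q'})\,dy(q')\Big).$$
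So the density $\rho(x)$ of $X_q$ is the product of a Gaussian density, of $\exp(-y(q)\Phi(q,x))$, and of an expectation over Brownian bridges ending at $x$.

The last factor is nondecreasing in $x$, because $\Phi$ is. On $[-3,-R]$ the first two factors vary by bounded ratios, since $|X_0|\le C$ and $y\Phi'\le C\delta/s$ there. Therefore
$$\rho(x)\le C\rho(x')\qquad\text{for }-3\le x\le x'\le-R .$$

By (10)–(12), outside an event of probability $\delta$ we have $|X_1-X_q|\le2R$ if $X_q\le-R$, and $X_1\ge-3R$ otherwise. Let $\varepsilon\to0$ and then $s\to0$. It follows that $\nu(I)\le C\nu(I+a)$ whenever $a\ge0$ and the closed intervals $I$ and $I+a$ lie in $(-2,0)$.

Covering $[-r',-r)$ by translates of $[-r,-r/2]$ gives $\nu([-r',0))\le C(r'/r)\,\nu([-r,0))$. By (7) the same holds on the positive side. The atom contributes the same amount to $\Delta(r)$ and to $\Delta(r')$, and this amount is nonnegative by (13). $\square$

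For fixed small $s$, let $\chi_s$ be any limit point of $\chi(1-s)$ along our sequence. By Lemma 6, $c\sqrt s\le\chi_s\le C$. We prove two lower bounds for the excess, one useful when $\chi_s$ is large and the other when it is small. The first plays the role of the marginal stability argument of Wyart [13].

**Lemma 9** *We have $\Delta(3R(2s))\ge c\,\chi_s$.*

**Proof.** Let $q=1-s$, and let $q_+$ be the first point of the support in $[q,1]$. Then $\chi(q)\le\chi(q_+)+y(q)s$. After passing to a subsequence, one of two cases always occurs.

If $\chi(q_+)\ge\chi(q)/2$, then $W(q)\ge W(q_+)\ge1+\mu_0\chi(q)/2$. Lemma 7 gives the claim, because $s$ is negligible compared with $\chi_s$.

Otherwise $y(q)\ge\chi(q)/(2s)\ge c/\sqrt s$. Let $1-s'$ be the last point of the support in $[0,q]$. Then $s'\ge s$ and
$$C\ge\chi(1-s')\ge y(q)s'\ge\chi(q)\,s'/(2s).$$
In particular $s'\le C\sqrt s$ is small. We may assume that $s'$ converges, and keep the same name for its limit. Theorem 5 and Lemma 7 give $\Delta(3R(2s'))\ge c\chi_s s'/s$. Since $R(2s)/R(2s')\ge\sqrt{s/s'}$, Lemma 8 completes the proof. $\square$

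**Lemma 10** *We have $\displaystyle\Delta(3R(s))\ge\frac{c\,s}{\chi_s^2\sqrt{\log(1/s)}}$.*

**Proof.** Let $q_1=1-s$ and $b=\sqrt s/\chi(q_1)$, so that $c\sqrt s\le b\le C$. We will show that at time $q_1$ the process is near an end of $[0,\chi]$ with probability at least about $b^2$.

Since $\chi\le C$, there are a constant $0<c_1\le1/8$ and a time $q_0\ge0$ with $\int_{q_0}^{q_1}\chi^{-2}=c_1$. On $[q_0,q_1]$ define
$$V(q)=\min(b^2/4,\,1/8)+\int_q^{q_1}\chi^{-2}\ \le\ \tfrac14,\qquad Y_q=X_q/\chi(q).$$
Then $dY=y\bar h\chi^{-2}dq+\chi^{-1}dZ$. For $Y\le1/2$ put
$$M=t\,K,\qquad K=V^{-3/2}\exp\big(-Y_+^2/(2V)\big),$$
and extend $M$ by symmetry about $Y=1/2$.

We claim that the bounded process $M_q$ is a submartingale. There are three regions to check.

- For $Y<0$ its drift is $3M/(2V\chi^2)\ge0$.
- For $0<Y<1/2$, Lemma 4 gives the drift
$$\frac{K}{V\chi^2}\,\big(t-wY-y\,t\,\bar h\,Y\big).$$
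Here $\bar h\le0$, by (7) and monotonicity. Hence $t=Y-\bar h/\chi\ge Y\ge wY$, and the drift is nonnegative.
- At $Y=1/2$ the left derivative of $M$ in $Y$ is $(w-1/(4V))K\le0$. The corner is thus convex, and the local time term in the Itô-Tanaka formula is nonnegative.

There is no corner at $Y=0$, so the claim holds.

As $c_1\le V(q_0)\le1/4$, we have $M_{q_0}\ge c\min(t_{q_0},1-t_{q_0})$. By (9) it follows that $EM_{q_1}\ge EM_{q_0}\ge c$. With $\hat X=\min(X_{q_1},\chi(q_1)-X_{q_1})$, this implies
$$E\big[t(q_1,\hat X)\exp(-2\hat X_+^2/s)\big]\ge c\,b^3 .$$
The event $|\hat X|>R$ contributes at most $\delta$, by (10) and the choice of $R$, and this is negligible. On its complement (11) gives $t(q_1,\hat X)\le3R/\chi(q_1)=30\,b\sqrt{\log(1/s)}$. Hence
$$E\big[\exp(-2\hat X_+^2/s);\,|\hat X|\le R\big]\ge c\,b^2/\sqrt{\log(1/s)} .$$

Both $X$ and $\chi-X$ have nonpositive drift. Given the past at time $q_1$, the probability that $|X_1|\ge\sqrt s$ is therefore at least
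$$P\big(Z\ge1+\hat X_+/\sqrt s\big)\ge c\exp(-2\hat X_+^2/s).$$
Using (11) and (12) we conclude that
$$P\big(\sqrt s\le|X_1|\le3R\big)\ge c\,b^2/\sqrt{\log(1/s)} .$$
This event concerns a closed set not containing $0$. Letting $\varepsilon\to0$ and adding (13) gives the result. $\square$

**Theorem 11** *There are constants $c,r_0>0$ such that every limit law $\nu$ satisfies $\Delta(r)\ge c\,r^{2/3}/\sqrt{\log(1/r)}$ for $0<r\le r_0$.*

**Proof.** Choose $s$ with $r=3R(2s)$, so that $s\ge cr^2/\log(1/r)$. Multiplying the square of the bound of Lemma 9 by that of Lemma 10 eliminates $\chi_s$ and gives $\Delta(r)^3\ge c\,s/\sqrt{\log(1/s)}$. $\square$

## 5 Crowding at every optimal hyperplane

It remains to pass from random halfspaces to all nearly optimal ones. We do so with a loss which slightly penalises crowding and is still convex.

**Theorem 12** *Assume (3). There are constants $c,r_0>0$ with the following property. For each $0<r\le r_0$ there is $\eta>0$ such that w.h.p. every halfspace with $f(\sigma)\le f^*+\eta d$, and in particular every optimal one, satisfies*
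$$N_r(\sigma)\ \ge\ d\,\Big(1+\frac{c\,r^{2/3}}{\sqrt{\log(1/r)}}\Big).$$

**Proof.** Let $U$ have a smooth even density which is positive exactly on $(-1,1)$, and put $\ell_a(h)=E(h+aU)_+$. Then
$$\varphi(h)\stackrel{\rm def}{=}\ell_r(h)-h_+=E(rU-|h|)_+$$
is continuous, nonincreasing in $|h|$ and zero for $|h|\ge r$. The ratio $\varphi(r/2)/\varphi(0)$ is a positive absolute constant. By (13) and Theorem 11 applied to $r/2$, every limit law $\nu$ satisfies
$$\alpha\int\varphi\,d\nu\ge(1+3\kappa)\,\varphi(0),\qquad\kappa=c\,r^{2/3}/\sqrt{\log(1/r)} .$$

The loss $\ell=(1-\varepsilon)\ell_{\varepsilon^2}+\varepsilon\ell_r$ is admissible, and
$$h_++\varepsilon\varphi(h)\le\ell(h)\le h_++\varepsilon\varphi(h)+\varepsilon^2.\tag{14}$$
For all small $\varepsilon$, every process obtained from this loss in Lemma 3 has $\alpha E\varphi(X_1)\ge(1+2\kappa)\varphi(0)$. Otherwise a sequence of exceptions would give a limit law violating the preceding bound. Fix such an $\varepsilon$, with also $5\alpha\varepsilon\le\kappa\varphi(0)$. Then
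$$\liminf_{d\to\infty}\frac1d\,E\sum_i\varphi(h_i(\sigma))\ge(1+2\kappa)\varphi(0).$$

Both $\min H$ and $f^*$ are $\sqrt n$-Lipschitz in the Gaussian vectors, and change by at most $2L$ with each sign. So w.h.p. they lie within $o(d)$ of their expectations. By (4) and (14) it follows that w.h.p.
$$\min H\ge f^*+\varepsilon(1+2\kappa)\varphi(0)\,d-2\varepsilon^2n .$$

Now let $\sigma$ be any halfspace with $f(\sigma)\le f^*+\varepsilon^2n$. It lies in $\Omega$ by (2), and (14) gives
$$\min H\le H(\sigma)\le f^*+2\varepsilon^2n+\varepsilon\varphi(0)N_r(\sigma).$$
Comparing the two bounds, we find for large $d$
$$N_r(\sigma)\ge(1+2\kappa)d-4\varepsilon n/\varphi(0)\ge(1+\kappa)d .$$
So $\eta=\alpha\varepsilon^2/2$ has the required property. $\square$

Almost surely no hyperplane contains more than $d$ data points. The additional points in Theorem 12 therefore lie off the hyperplane. Together with Theorem 1 this gives the following description of the distances.

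**Corollary 13** *Suppose that along some sequence of dimensions the empirical distribution of the signed distances to an optimal hyperplane converges in probability to a law $\nu^*$. Then $\nu^*(\{0\})=1/\alpha$, and for all small $r$*
$$\frac{c\,r^{2/3}}{\sqrt{\log(1/r)}}\ \le\ \nu^*\big(\{0<|h|\le r\}\big)\ \le\ \frac{C}{\log(1/r)} .$$
*In particular, apart from its atom, $\nu^*$ has no bounded density near $0$. If it has a density $O(|h|^{-\gamma})$ there, then $\gamma\ge1/3$.*

**Proof.** Apply Theorem 12 to the closed interval $[-r,r]$ and Theorem 1 to the open interval $(-2r,2r)$. Letting $r\to0$ determines the atom, and subtracting it gives the two bounds. $\square$

The lower bound is compatible with the value $\gamma\approx0.41269$ predicted in [5]. The exact exponent remains open, and so does an upper bound by any power of $r$.

The same estimates say something about the nearly optimal halfspaces themselves. Recall that $\zeta$ is the limiting law of the cosine of the angle between two of them drawn at random. A support of $k+1$ points is what physicists call $k$-step replica symmetry breaking.

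**Corollary 14** *The number of points in the support of $\zeta$, which may be infinite, tends to infinity as $\varepsilon\to0$.*

**Proof.** The function $s\mapsto\chi(1-s)$ is bounded and concave, and is linear between the points of the support. Suppose that the number of these points stays bounded along some sequence. Then a subsequence converges to a function $\chi_s$ which is affine for small $s>0$.

Theorem 1 holds for all halfspaces at once, so $\Delta(r)\le C/\log(1/r)$. Lemmas 6 and 9 now give
$$c\sqrt s\le\chi_s\le C/\log(1/s)$$
for all small $s$, which no affine function satisfies. $\square$

**Remark 15** The proofs also cover the model of [5] with nonpositive margin. There one minimises $\sum_i(\langle u;g_i\rangle-\tau)_+$ over the unit sphere for a fixed $\tau\ge0$. In place of (3), assume that w.h.p. the minimum is at least a constant times $d$.

There is then no offset, so (8) is not needed. One takes $X_0=-\tau$, and in Theorem 5
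$$D(q)=\alpha E[t_q(\bar h_q+\tau)]-\mu q,\qquad \mu=\alpha E[(X_1+\tau)\,\ell'(X_1)]-T .$$
Since $\tau\ge0$, the number $\mu$ is still bounded below by a positive constant. Since $t_q$ is a martingale, the formula for $dD/dq$ is unchanged. The remaining arguments apply as they stand.

## References

[1] AUFFINGER, A., and JAGANNATH, A., On Spin Distributions for Generic p-spin Models, *Journal of Statistical Physics*, Vol. 174, pp. 316–332, 2019.

[2] CHARBONNEAU, P., KURCHAN, J., PARISI, G., URBANI, P., and ZAMPONI, F., Fractal Free Energy Landscapes in Structural Glasses, *Nature Communications*, Vol. 5, 3725, 2014.

[3] COVER, T.M., Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition, *IEEE Transactions on Electronic Computers*, Vol. 14, pp. 326–334, 1965.

[4] FRANZ, S., PARISI, G., SEVELEV, M., URBANI, P., and ZAMPONI, F., Universality of the SAT-UNSAT (Jamming) Threshold in Non-convex Continuous Constraint Satisfaction Problems, *SciPost Physics*, Vol. 2, 019, 2017.

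[5] FRANZ, S., SCLOCCHI, A., and URBANI, P., Critical Jammed Phase of the Linear Perceptron, *Physical Review Letters*, Vol. 123, 115702, 2019.

[6] JAGANNATH, A., and TOBASCO, I., A Dynamic Programming Approach to the Parisi Functional, *Proceedings of the American Mathematical Society*, Vol. 144, pp. 3135–3150, 2016.

[7] MANGASARIAN, O.L., Arbitrary-Norm Separating Plane, *Operations Research Letters*, Vol. 24, pp. 15–23, 1999.

[8] MONTANARI, A., and ZHOU, K., Overparametrized Linear Dimensionality Reductions: From Projection Pursuit to Two-layer Neural Networks, arXiv:2206.06526, 2022.

[9] OPENAI, The Free Energy of the Spherical Random Perceptron, preprint, github.com/openai/math, 2026.

[10] PANCHENKO, D., *The Sherrington-Kirkpatrick Model*, Springer, New York, 2013.

[11] PLASTRIA, F., and CARRIZOSA, E., Optimal Distance Separating Halfspace, manuscript, 2002.

[12] THRAMPOULIDIS, C., OYMAK, S., and HASSIBI, B., Regularized Linear Regression: A Precise Analysis of the Estimation Error, *Proceedings of the 28th Conference on Learning Theory*, pp. 1683–1709, 2015.

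[13] WYART, M., Marginal Stability Constrains Force and Pair Distributions at Random Close Packing, *Physical Review Letters*, Vol. 109, 125502, 2012.
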